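# Lipschitz Continuity of the Payoff-to-Solution Operator for American Options in Lévy Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all one-dimensional Lévy models with positive interest rate in which the payoff-to-solution operator of American options is Lipschitz continuous on $H^1(\mathbb R)$. This is the case if and only if the modulus of the Lévy symbol has lower scaling index greater than $3/2$ at infinity. No symmetry or moment condition is imposed, and the Lipschitz constant does not depend on the maturity. The criterion is met by every model with a Brownian component, and by the CGMY model precisely for $Y>3/2$. For $0<Y\le 3/2$ the operator is not even uniformly continuous on the unit ball, and every proximal neural network has worst-case error at least $1/2$ there. The proof linearizes the operator by Root barriers and interpolates between an $L^1$-estimate and a coupling estimate.

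## 1 Introduction

Prices of American options solve parabolic variational inequalities, see [4, 13] for diffusions and [15] for Lévy models. Let the log-price evolve as a Lévy process $X$, let $r>0$ be the interest rate, and let $g$ be the payoff as a function of the log-price. The value of the option at time-to-maturity $t>0$ is

$$O_t(g)(x):=\sup_{\tau\le t}\mathbb E\big[e^{-r\tau}g(x+X_\tau)\big],\qquad x\in\mathbb R,\tag{1}$$

where $\tau$ ranges over stopping times. Schwab and Stein [20, Section 7] regard the payoff as a variable. They introduce the *payoff-to-solution operator* as a map between $H^1$-spaces and emulate its discretization by proximal neural networks (ProxNets), in the Black–Scholes model and in a jump-diffusion model. The $H^1$-norm is natural here, since it controls both the price and the hedge $\partial_xO_t(g)$.

Every ProxNet is Lipschitz continuous. We ask whether the operator being emulated has the same property: *for which Lévy models is $O_t$ Lipschitz continuous on $H^1(\mathbb R)$?* The corresponding European operator is always a contraction. Early exercise, however, involves a pointwise maximum, and already $g\mapsto\max(g,0)$ fails to be Lipschitz on $H^1$.

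Several other stability estimates are known. By (1), $O_t$ is nonexpansive in the supremum norm, and Lipschitz bounds are the basis of recent operator learning results for options [3]. The variational theory [4, 13, 15] controls differences of solutions in $L^\infty(0,t;L^2)\cap L^2(0,t;V)$, where $V$ is the energy space. This is a time-averaged bound in $V$, and $V=H^{Y/2}$ is strictly larger than $H^1$ for pure jump models of order $Y<2$. For Brownian motion the value function solves an equation of the type $\partial_tv=(\partial_{xx}v)_+$, cf. [1], and a fixed-time $H^1$-bound corresponds to the classical $H^{-1}$-contraction for the Stefan problem [6]. That argument uses symmetry and is tied to the energy space. Finer regularity results, such as [14, 17], concern one fixed payoff. We are not aware of an earlier characterization, or of any fixed-time Lipschitz estimate in $H^1$ for a pure jump model.

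We answer the question for all real Lévy processes. Define the symbol $\kappa$ by $e^{-rs}\mathbb E[e^{i\xi X_s}]=e^{-s\kappa(\xi)}$. Theorems 4.3 and 5.2 show that *$O_t$ is Lipschitz continuous on $H^1(\mathbb R)$ for one, or equivalently for all, $t>0$ if and only if there are $\alpha>3/2$ and $c>0$ such that*

$$|\kappa(\lambda\xi)|\ge c\lambda^\alpha|\kappa(\xi)|,\qquad \lambda\ge1,\ \xi\ge1.\tag{2}$$

Thus stability of the hedge with respect to the payoff requires more than infinite variation, which suffices for smooth fit of the put [14]. It requires less than a Brownian component. To see where $3/2$ comes from, consider a stable process of index $Y>1$ that is stopped at a single point. This produces a cusp $|x|^{Y-1}$, which is locally in $H^1$ only for $Y>3/2$. The main task is to obtain a bound that holds uniformly over all exercise regions.

We use three ideas from earlier work. Exercise regions are barriers in the sense of Root [19], whose relation to optimal stopping and potentials is developed in [9, 10]. Symbol and hitting estimates under scaling conditions, of the kind in Lemmas 2.2 and 3.2, are found in [11, 12]; we prove the versions we need. Interpolation through weighted weak-type estimates over scales follows Cohen, Dahmen, Daubechies and DeVore [8].

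### 1.1 Layout

Section 2 fixes the model and reduces differences of prices to averages of linear barrier operators. Section 3 proves two endpoint estimates for these operators, from which Section 4 derives the Lipschitz bound. Section 5 shows that (2) is necessary. Section 6 treats common market models and the consequences for ProxNets, and Section 7 concludes.

### 1.2 Notation

Function spaces are over $\mathbb R$, with $\|h\|_{H^1}^2=\|h\|_2^2+\|h'\|_2^2$ and $\widehat h(\xi)=\int e^{-i\xi x}h(x)\,dx$. The total variation of a measure $\mu$ is $\|\mu\|$. In Sections 2–4, the constants implied by $\lesssim$ and $\asymp$ depend only on $r$ and the law of $X$. Filtrations satisfy the usual conditions. For an open or closed set $A\subset\mathbb R$ and $q>0$ we write

$$D_A(x):=\inf\{s\ge0:x+X_s\in A\},\qquad P_sf(x):=\mathbb E f(x+X_s),\qquad U_qf:=\int_0^\infty e^{-qs}P_sf\,ds.$$

## 2 The Payoff-to-Solution Operator

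### 2.1 Lévy Models

Throughout, $r>0$ and $X$ is a real Lévy process with $X_0=0$, volatility $\sigma\ge0$ and Lévy measure $\nu$. For each truncation level $\ell>0$ there is $\gamma_\ell\in\mathbb R$ such that

$$\kappa(\xi)=r+\frac{\sigma^2\xi^2}{2}-i\gamma_\ell\xi+\int\big(1-e^{i\xi y}+i\xi y1_{\{|y|\le\ell\}}\big)\nu(dy).\tag{3}$$

In particular, $\operatorname{Re}\kappa\ge r$ and $|\kappa|$ is even. The operator with symbol $\kappa$ is

$$\mathcal Af=rf-\frac{\sigma^2}2f''-\gamma_\ell f'-\int\big(f(\cdot+y)-f-yf'1_{\{|y|\le\ell\}}\big)\nu(dy).$$

For $f\in C_b^2$, $q>0$ and bounded stopping times $\tau$, Dynkin's formula reads

$$\mathbb E\big[e^{-q\tau}f(x+X_\tau)\big]=f(x)-\mathbb E\int_0^\tau e^{-qs}(\mathcal A+q-r)f(x+X_s)\,ds.\tag{4}$$

For $|z|=1$ and $n\in\mathbb N$ we have $|z^n-1-n(z-1)|\le\binom n2|z-1|^2$. Inserting $z=e^{i\xi y}$ in (3) yields, for every Lévy process,

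$$|\kappa(n\xi)-n\kappa(\xi)|\le(n^2-n)\operatorname{Re}\kappa(\xi),\qquad\text{hence}\qquad|\kappa(n\xi)|\le n^2|\kappa(\xi)|.\tag{5}$$

**Assumption 2.1.** Condition (2) holds for some $\alpha>3/2$ and $c>0$. We set $\beta:=2\alpha-3>0$.

For $\ell\in(0,1]$ define

$$\Theta(\ell):=r+\frac{\sigma^2}{\ell^2}+\int\min\Big(1,\frac{y^2}{\ell^2}\Big)\nu(dy),\qquad\omega(\ell):=\ell^2\Theta(\ell),\qquad w(\ell):=\ell^3\Theta(\ell)^2.$$

We put $\omega(0):=0$ and $\omega(\ell):=\omega(1)$ for $\ell>1$. The function $\Theta$ is nonincreasing and $\omega$ is nondecreasing, and $\omega(\lambda\ell)\le\lambda^2\omega(\ell)$ for $\lambda\ge1$.

**Lemma 2.2.** *Let Assumption 2.1 hold. For $0<\ell\le\ell'\le1$, $p\in\{1,\infty\}$ and $f\in C_b^2$,*

$$|\kappa(1/\ell)|\asymp\Theta(\ell),\qquad\Theta(\ell')\lesssim(\ell/\ell')^\alpha\,\Theta(\ell),\qquad w(\ell')\lesssim(\ell/\ell')^\beta\,w(\ell),\tag{6}$$

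$$|\gamma_\ell|\lesssim\ell\,\Theta(\ell),\qquad\|\mathcal Af\|_p\lesssim\Theta(\ell)\big(\|f\|_p+\ell\|f'\|_p+\ell^2\|f''\|_p\big).\tag{7}$$

*Proof.* Let $\xi=1/\ell$ and fix $n\in\mathbb N$ with $cn^\alpha\ge2n$. By (2) and (5),

$$n|\kappa(\xi)|\le|\kappa(n\xi)|-n|\kappa(\xi)|\le n^2\operatorname{Re}\kappa(\xi)\le2n^2\Theta(\ell).$$

Conversely, $1-\sin(u)/u\gtrsim\min(1,u^2)$ gives

$$\Theta(\ell)\lesssim\frac1\xi\int_0^\xi\operatorname{Re}\kappa\le\sup_{[0,\xi]}|\kappa|\lesssim|\kappa(\xi)|.$$

In the last step we used (2) on $[1,\xi]$, and on $[0,1]$ that $\kappa$ is bounded while $|\kappa(\xi)|\ge r$. This proves the first relation in (6). The other two follow from (2).

Evaluating (3) at $\xi$ gives $|\gamma_\ell|/\ell\le|\kappa(\xi)|+2\Theta(\ell)$. The bound for $\mathcal Af$ then follows from Taylor's formula for $|y|\le\ell$ and the triangle inequality for $|y|>\ell$. □

### 2.2 Linearization by Barrier Operators

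**Definition 2.3.** A *barrier* is a closed set $\mathcal B\subset[0,\infty)\times\mathbb R$ which contains $\{t\}\times\mathbb R$ for some $t>0$, and for which $(s,x)\in\mathcal B$ implies $(s',x)\in\mathcal B$ for all $s'\ge s$. The associated *barrier operator* acts on bounded Borel functions by

$$Th(x):=\mathbb E\big[e^{-r\tau(x)}h(x+X_{\tau(x)})\big],\qquad\tau(x):=\inf\{s\ge0:(s,x+X_s)\in\mathcal B\}.$$

**Proposition 2.4.** *Let $g$ and $h$ be bounded and uniformly continuous. Then $O_t(g+h)-O_t(g)$ is a uniform limit of convex combinations of functions $Th$, where $T$ ranges over barrier operators.*

*Proof.* For a bounded, uniformly continuous payoff $f$, the function $(s,x)\mapsto O_s(f)(x)$ is continuous, nondecreasing in $s$, and equal to $f$ at $s=0$. Hence

$$\{(s,x):s\ge t\ \text{ or }\ O_{t-s}(f)(x)=f(x)\}$$

is a barrier. Its entrance time is optimal in (1), see [18, Corollary 2.9].

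Let $T_i$ be the resulting operator for the payoff $g_i:=g+ih/n$, $0\le i\le n$. Then $O_t(g_i)=T_ig_i$ and $O_t(g_j)\ge T_ig_j$ for all $i,j$, so that

$$\tfrac1nT_ih\le O_t(g_{i+1})-O_t(g_i)\le\tfrac1nT_{i+1}h.$$

Summation gives $0\le O_t(g+h)-O_t(g)-\frac1n\sum_{i<n}T_ih\le2\|h\|_\infty/n$. □

## 3 Endpoint Estimates for Barrier Operators

In this section $T$ is an arbitrary barrier operator. No constant depends on the barrier.

### 3.1 An $L^1$-Estimate

The first estimate holds for every Lévy process. It is a counterpart of the $L^1$-contraction for Stefan problems.

**Lemma 3.1.** *Let $h\in C_c^2$ and $Z:=Th$. Then $\|Z\|_1\le\|\mathcal Ah\|_1/r$, and $\kappa\widehat Z=\widehat\mu$ for a finite signed measure $\mu$ with $\|\mu\|\le\|\mathcal Ah\|_1$.*

*Proof.* We have $h=U_r\mathcal Ah$ with $\mathcal Ah\in L^1\cap L^\infty$. After splitting $\mathcal Ah$ into positive and negative parts, it suffices to treat $W:=TU_rf$ for $0\le f\in L^1\cap L^\infty$. By the strong Markov property, for $s>0$,

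$$W(x)=\mathbb E\int_{\tau(x)}^\infty e^{-ru}f(x+X_u)\,du,\qquad e^{-rs}P_sW(x)=\mathbb E\int_{\tau_s(x)}^\infty e^{-ru}f(x+X_u)\,du,$$

where $\tau_s(x):=\inf\{u\ge s:(u-s,x+X_u)\in\mathcal B\}$. Thus $0\le W\le U_rf$ and $\|W\|_1\le\|f\|_1/r$.

The barrier property gives $\tau_s(x)\ge\tau(x)$. Therefore $(W-e^{-rs}P_sW)/s$ is nonnegative, and its integral is $s^{-1}(1-e^{-rs})\|W\|_1\le\|f\|_1$. As $s\to0$, its Fourier transform converges pointwise to the continuous function $\kappa\widehat W$. Lévy's continuity theorem yields the claim. □

### 3.2 Propagation of a Modulus of Continuity

The second estimate concerns the norm

$$\|h\|_\omega:=\sup_x|h(x)|+\sup_{x\ne y}\frac{|h(x)-h(y)|}{\omega(|x-y|)}.$$

If $\sigma>0$, it is equivalent to the supremum norm. For a stable process of index $Y$, it is the Hölder norm of order $2-Y$.

We use the following classical fact [5, Section II.5]. If $q>0$ and $1/(\kappa+q-r)$ is integrable, then the $q$-resolvent of $X$ has the continuous density

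$$u_q(y)=\frac1{2\pi}\int\frac{e^{-i\xi y}}{\kappa(\xi)+q-r}\,d\xi,\qquad\text{and}\qquad\mathbb E\big[e^{-qD_{\{0\}}(z)}\big]=\frac{u_q(-z)}{u_q(0)}.\tag{8}$$

**Lemma 3.2.** *Let Assumption 2.1 hold, let $z\neq0$, and let $\varsigma\le D_{\{0\}}(z)$ be a bounded stopping time of a filtration in which $X$ is a Lévy process. Then*

$$\mathbb E\big[\omega(|z+X_\varsigma|)\big]+\mathbb E\big[1-e^{-r\varsigma}\big]\lesssim\omega(|z|).$$

*Proof.* Since $\omega$ is bounded, we may assume $d:=|z|\le1/4$. For $\ell\in[2d,1]$ set $q:=\Theta(\ell)\ge r$ and $p(\ell):=1-\mathbb E[e^{-qD_{\{0\}}(z)}]$.

We first estimate $p(\ell)$. It holds that $\operatorname{Re}(\kappa+q-r)\ge q$, and $|\kappa+q-r|\lesssim q$ on $[-1/\ell,1/\ell]$. Hence $u_q(0)\gtrsim1/(\ell\,\Theta(\ell))$. Moreover, $u_q\le u_q(0)$ by (8), and $|\kappa+q-r|\ge|\kappa|$. It follows that

$$u_q(0)-u_q(-z)\le2u_q(0)-u_q(z)-u_q(-z)\lesssim\int\frac{\min(1,d^2\xi^2)}{|\kappa(\xi)|}\,d\xi\lesssim\frac1{d\,\Theta(d)}.$$

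For the last step, use $\xi^2/|\kappa(\xi)|\lesssim1/\omega(d)$ on $|\xi|\le1/d$, and use (2) with $\alpha>1$ on $|\xi|>1/d$. By (8) and (6) we obtain

$$\omega(\ell)\,p(\ell)\lesssim\omega(\ell)\frac{\ell\,\Theta(\ell)}{d\,\Theta(d)}=\omega(d)\frac{w(\ell)}{w(d)}\lesssim\omega(d)\Big(\frac d\ell\Big)^\beta.\tag{9}$$

Now fix a smooth $f:\mathbb R\to[0,1]$ which vanishes on $[-1/2,1/2]$ and equals one outside $(-1,1)$, and let $f_\ell:=f(\cdot/\ell)$. Then $f_\ell(z)=0$, and $\|(\mathcal A+q-r)f_\ell\|_\infty\lesssim q$ by (7). Formula (4) gives

$$\mathbb P(|z+X_\varsigma|\ge\ell)\le\mathbb E\big[e^{-q\varsigma}f_\ell(z+X_\varsigma)\big]+\mathbb E\big[1-e^{-q\varsigma}\big]\lesssim\mathbb E\big[1-e^{-q\varsigma}\big]\le p(\ell).$$

Summing over the scales $\ell_j:=2^jd\le1$, $j\ge1$, and using (9), we arrive at

$$\mathbb E\big[\omega(|z+X_\varsigma|)\big]\le\omega(2d)+\sum_j\omega(2\ell_j)\,\mathbb P(|z+X_\varsigma|\ge\ell_j)\lesssim\omega(d)\sum_{j\ge0}2^{-j\beta}.$$

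Finally, $\mathbb E[1-e^{-r\varsigma}]\le p(1)\lesssim\omega(d)$, again by (9). □

**Proposition 3.3.** *Under Assumption 2.1, $\|Th\|_\omega\lesssim\|h\|_\omega$.*

*Proof.* Clearly $\sup|Th|\le\sup|h|$. Let $x\ne y$, and drive the paths started at $x$ and $y$ by the same process. Put

$$z:=y-x,\qquad a:=x+X_{\tau(x)},\qquad X'_u:=X_{\tau(x)+u}-X_{\tau(x)},\qquad\varsigma:=(\tau(y)-\tau(x))^+.$$

In the filtration shifted by $\tau(x)$, the process $X'$ is a Lévy process with the law of $X$, and $\varsigma$ is a bounded stopping time.

As $\mathcal B$ is closed and paths are right-continuous, $(\tau(x),a)\in\mathcal B$. Hence $\mathcal B$ contains the half-line $[\tau(x),\infty)\times\{a\}$. The second path is therefore stopped no later than its first visit to $a$ after time $\tau(x)$. Since $y+X_{\tau(x)+u}=a+z+X'_u$, this means

$$\varsigma\le\inf\{u\ge0:z+X'_u=0\}.$$

On the event $\{\tau(x)\le\tau(y)\}$ we have

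$$\big|e^{-r\tau(x)}h(a)-e^{-r\tau(y)}h(y+X_{\tau(y)})\big|\le\|h\|_\omega\big(\omega(|z+X'_\varsigma|)+1-e^{-r\varsigma}\big).$$

By Lemma 3.2, the expectation of the right-hand side is $\lesssim\|h\|_\omega\,\omega(|x-y|)$. The complementary event is treated by exchanging $x$ and $y$. □

## 4 Lipschitz Continuity in $H^1$

Assumption 2.1 is in force in this section. We show that $H^1$ lies halfway between the two norms of Section 3 in the sense of real interpolation. This is the reason for the choice of $\omega$.

### 4.1 Decomposition of the Payoff

**Lemma 4.1.** *Let $h\in H^1$. For each $\lambda>0$ there is $h_\lambda\in C_c^2$ such that*

$$\|h-h_\lambda\|_\omega\lesssim\lambda\qquad\text{and}\qquad\int_0^\infty\|\mathcal Ah_\lambda\|_1\,d\lambda\lesssim\|h\|_{H^1}^2.$$

*Proof.* Take an orthogonal basis of compactly supported $C^2$-wavelets, including the scaling functions at scale one. We write its elements as $\psi_Q$, normalized in $L^\infty$, with dyadic scale $\ell_Q\le1$ and support $S_Q$ of diameter $\asymp\ell_Q$. By [16], $h=\sum_Qc_Q\psi_Q$ unconditionally in $H^1$, and $\sum_Qc_Q^2/\ell_Q\asymp\|h\|_{H^1}^2$. With $a_Q:=|c_Q|/\omega(\ell_Q)$ this reads

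$$\sum_Qa_Q^2\,w(\ell_Q)\asymp\|h\|_{H^1}^2.$$

Write $Q'\preceq Q$ if $\ell_{Q'}\le\ell_Q$ and $S_{Q'}\cap S_Q\ne\emptyset$, and define the thresholds

$$\lambda_Q:=\sup_{Q'\preceq Q}a_{Q'}(\ell_Q/\ell_{Q'})^{\beta/4}\ \ge a_Q.$$

For fixed $Q'$, each scale contains boundedly many $Q$ with $Q'\preceq Q$. Hence (6) implies

$$\sum_Q\lambda_Q^2\,w(\ell_Q)\le\sum_{Q'}a_{Q'}^2\sum_{Q:\,Q'\preceq Q}\Big(\frac{\ell_Q}{\ell_{Q'}}\Big)^{\beta/2}w(\ell_Q)\lesssim\sum_{Q'}a_{Q'}^2\,w(\ell_{Q'})\lesssim\|h\|_{H^1}^2.\tag{10}$$

Let $h_\lambda:=\sum_{\lambda_Q>\lambda}c_Q\psi_Q$. This sum is finite by (10), since $w\gtrsim1$. From (7) we get $\|\mathcal A\psi_Q\|_1\lesssim\ell_Q\Theta(\ell_Q)$. Therefore

$$\int_0^\infty\|\mathcal Ah_\lambda\|_1\,d\lambda\lesssim\sum_Q\lambda_Qa_Q\,w(\ell_Q)\lesssim\|h\|_{H^1}^2.$$

It remains to bound $h-h_\lambda$. By the monotonicity of $\omega$, and by (6) with $\alpha>1$,

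$$|\psi_Q(x)-\psi_Q(y)|\lesssim\min\Big(1,\frac{|x-y|}{\ell_Q}\Big)\lesssim\frac{\omega(|x-y|)}{\omega(\ell_Q)}.$$

Also $|c_Q|\lesssim a_Q$. Consequently,

$$\|h-h_\lambda\|_\omega\lesssim\sup_x\sum_{Q:\ \lambda_Q\le\lambda,\ x\in S_Q}a_Q.$$

For given $x$, let $Q_0$ be an index of largest scale in this sum. Every index $Q$ in the sum satisfies $Q\preceq Q_0$, and thus $a_Q\le\lambda(\ell_Q/\ell_{Q_0})^{\beta/4}$. There are boundedly many terms at each scale, so the sum is $\lesssim\lambda$. □

### 4.2 A Weak-Type Estimate and the Lipschitz Bound

Let $(\Delta_j)_{j\ge0}$ be a smooth Littlewood–Paley decomposition. The multiplier of $\Delta_j$ is $\phi_j(2^{-j}\xi)$, where $\phi_0$ is supported in $[-2,2]$ and $\phi_1=\phi_2=\cdots$ is supported in $\{1/2\le|\eta|\le2\}$. Let $\Theta_j,\omega_j,w_j$ be the values of $\Theta,\omega,w$ at $2^{-j}$.

On $\mathbb N_0\times\mathbb R$ let $m$ be the measure which equals $2^jw_j\,dx$ on $\{j\}\times\mathbb R$. For a bounded measurable function $Z$ put $F_Z(j,x):=\Delta_jZ(x)/\omega_j$. Then

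$$\|F_Z\|_{L^2(m)}^2=\sum_{j\ge0}4^j\|\Delta_jZ\|_2^2\asymp\|Z\|_{H^1}^2,\qquad\|F_Z\|_\infty\lesssim\|Z\|_\omega.\tag{11}$$

The second bound holds because for $j\ge1$ the kernel of $\Delta_j$ is a rescaled Schwartz function with mean zero, and $\omega(\lambda\ell)\le\lambda^2\omega(\ell)$ for $\lambda\ge1$.

**Lemma 4.2.** *Let $T$ be a barrier operator and $h\in C_c^2$. Then $m(|F_{Th}|>\lambda)\lesssim\|\mathcal Ah\|_1/\lambda$ for all $\lambda>0$.*

*Proof.* Let $Z:=Th$. We first remove the large jumps by setting

$$\widetilde\kappa(\xi):=\kappa(\xi)-\int_{|y|>1}(1-e^{i\xi y})\,\nu(dy).$$

Both symbols have real part at least $r$, and their difference is bounded, so $|\widetilde\kappa|\asymp|\kappa|$. By Lemma 3.1, $\widetilde\kappa\widehat Z$ is the Fourier transform of a measure $\mu$ with $\|\mu\|\lesssim\|\mathcal Ah\|_1$.

We claim that the functions $\eta\mapsto\widetilde\kappa(2^j\eta)/\Theta_j$ are bounded in the Hölder space $C^{1,1/2}([-2,2])$, uniformly in $j$. Use (3) with $\ell=2^{-j}$. The polynomial part is controlled by the definition of $\Theta$ and by (7). The integrand has norm $\lesssim\min(|y/\ell|^2,|y/\ell|^{3/2})$, and by (6),

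$$\int_{\ell<|y|\le1}|y/\ell|^{3/2}\nu(dy)\lesssim\sum_{k\ge0:\ 2^k\ell\le1}2^{3k/2}\Theta(2^k\ell)\lesssim\Theta(\ell).$$

This proves the claim.

The same functions are uniformly bounded away from zero on the support of $\phi_j$. Thus the compactly supported functions $\Theta_j\phi_j(\eta)/\widetilde\kappa(2^j\eta)$ are uniformly bounded in $C^{1,1/2}$, and their inverse Fourier transforms are $\lesssim(1+|x|)^{-3/2}$. Since $w_j=2^{-j}\Theta_j\omega_j$, we obtain

$$|F_Z(j,x)|\lesssim\frac1{w_j}\sum_{k\ge0}2^{-3k/2}\,|\mu|\big([x-2^{k-j},x+2^{k-j}]\big).$$

For $k\ge0$ let $\mathcal I_k$ be the family of half-open dyadic intervals $I$, of length $2^{k-j(I)}$ with $j(I)\ge0$, such that

$$|\mu|(I)>c_0\lambda\,2^{5k/4}w_{j(I)}.$$

If the constant $c_0>0$ is small enough, then $|F_Z(j,x)|>\lambda$ implies $x\in3I$ for some $k$ and some $I\in\mathcal I_k$ with $j(I)=j$. Here $3I$ is the concentric interval of triple length. Therefore

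$$m(|F_Z|>\lambda)\le3\sum_{k\ge0}2^k\sum_{I\in\mathcal I_k}w_{j(I)}.$$

Each $\mathcal I_k$ is finite, as $w_j\to\infty$. Its minimal intervals are disjoint, and each of its intervals contains a minimal one. The intervals containing a given minimal interval $I'$ have distinct levels $j\le j(I')$, and $\sum_{j\le j(I')}w_j\lesssim w_{j(I')}$ by (6). Hence

$$\sum_{I\in\mathcal I_k}w_{j(I)}\lesssim\sum_{I'\text{ minimal}}w_{j(I')}\lesssim2^{-5k/4}\frac{\|\mu\|}\lambda.$$

Summation over $k$ completes the proof. □

**Theorem 4.3.** *Let Assumption 2.1 hold. There is a constant $L$, depending only on $r$ and the law of $X$, such that*

$$\|O_t(g+h)-O_t(g)\|_{H^1}\le L\|h\|_{H^1}\tag{12}$$

*for all $t>0$, all $h\in H^1$ and all bounded, uniformly continuous $g$. In particular, $O_t$ maps $H^1$ into itself and is Lipschitz continuous, uniformly in $t$.*

*Proof.* Let $T$ be a barrier operator and let $h_\lambda$ be as in Lemma 4.1. By Proposition 3.3 and (11), there is a constant $C$ with $|F_{T(h-h_\lambda)}|\le C\lambda$. Lemma 4.2 then gives

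$$m(|F_{Th}|>2C\lambda)\le m(|F_{Th_\lambda}|>C\lambda)\lesssim\|\mathcal Ah_\lambda\|_1/\lambda.$$

Using (11) and Lemma 4.1 once more,

$$\|Th\|_{H^1}^2\lesssim\int_0^\infty\lambda\,m(|F_{Th}|>2C\lambda)\,d\lambda\lesssim\int_0^\infty\|\mathcal Ah_\lambda\|_1\,d\lambda\lesssim\|h\|_{H^1}^2.$$

Closed balls of $H^1$ are convex and closed under uniform limits, so Proposition 2.4 yields (12). The last claim follows from $O_t(0)=0$. □

## 5 Necessity of the Scaling Condition

In this section $X$ is arbitrary and $t>0$ is fixed. We suppose that

$$\text{(12) holds with some }L<\infty\text{ for all }g,h\in C_c^\infty,\tag{13}$$

and derive (2) by forcing exercise on a fine lattice.

### 5.1 Exercise on a Lattice

For $\delta>0$ let $\Gamma:=\delta\mathbb Z$. Let $T$ be the barrier operator with stopping time $\tau(x)=D_\Gamma(x)\wedge t$.

**Lemma 5.1.** *Under (13), for every $h\in C_c^\infty$ the function $Th$ is continuous and $\|Th\|_{H^1}\le L\|h\|_{H^1}$.*

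*Proof.* Fix $h$, and let $\mathcal K$ be the set of continuous functions with $H^1$-norm at most $L\|h\|_{H^1}$. By equicontinuity and weak compactness, $\mathcal K$ is closed under pointwise limits of sequences.

By (1), $O_t(g_n)\to O_t(g)$ pointwise whenever a uniformly bounded sequence $g_n$ converges to $g$ locally uniformly, or increases to $g$. Applying these two kinds of limits in turn, we see that $O_t(g+h)-O_t(g)\in\mathcal K$ for every bounded, lower semicontinuous $g$.

Let $\eta>0$ and $A:=\Gamma+(-\eta,\eta)$, and set

$$e(x):=\mathbb E\big[e^{-rD_A(x)}\big],\qquad g:=2e-1\le1.$$

Since $A$ is open, $D_A$ is upper semicontinuous along each path. By Fatou's lemma, $g$ is lower semicontinuous.

Fix $x$, and write $D:=D_A(x)$, $\tau_\eta:=D\wedge t$ and $J_f(\varsigma):=\mathbb E[e^{-r\varsigma}f(x+X_\varsigma)]$. For stopping times $\varsigma\le\tau_\eta$, the strong Markov property gives $e^{-r\varsigma}e(x+X_\varsigma)=\mathbb E[e^{-rD}\mid\mathcal F_\varsigma]$. This has two consequences:

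- $J_g(\varsigma)=2e(x)-\mathbb E[e^{-r\varsigma}]$ for $\varsigma\le\tau_\eta$;
- $g(x+X_D)=1$ almost surely on $\{D\le t\}$.

For an arbitrary stopping time $\varsigma\le t$, it follows that

$$J_g(\varsigma)\le J_g(\varsigma\wedge\tau_\eta)-\mathbb E\big[(e^{-r\tau_\eta}-e^{-r\varsigma})^+\big]=J_g(\tau_\eta)-\mathbb E\big|e^{-r\tau_\eta}-e^{-r\varsigma}\big|.$$

On the other hand, by (4),

$$|J_h(\varsigma)-J_h(\tau_\eta)|\le N\,\mathbb E\big|e^{-r\tau_\eta}-e^{-r\varsigma}\big|,\qquad N:=\|\mathcal Ah\|_\infty/r.$$

Thus $\tau_\eta$ is optimal for both payoffs $Ng$ and $Ng+h$. As a function of $x$, therefore,

$$J_h(\tau_\eta)=O_t(Ng+h)-O_t(Ng)\in\mathcal K.$$

By quasi-left-continuity of $X$, almost surely $\tau_\eta\uparrow\tau(x)$ and $X_{\tau_\eta}\to X_{\tau(x)}$ as $\eta\downarrow0$. Hence $Th\in\mathcal K$. □

### 5.2 Fourier Analysis of the Lattice Operator

**Theorem 5.2.** *If (13) holds for some $t>0$, then Assumption 2.1 holds.*

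*Proof.* Put $\Lambda:=2\pi/\delta$ and let $0\le\xi\le\Lambda/2$. For $k\in\mathbb Z$ define

$$\xi_k:=\xi+k\Lambda,\qquad\kappa_k:=\kappa(\xi_k),\qquad e_k(x):=e^{i\xi_kx},\qquad\langle u,v\rangle:=\frac1\delta\int_0^\delta u\overline v\,dx.$$

The function $\overline{e_0}\,Te_0$ is $\delta$-periodic, with Fourier coefficients $z_k:=\langle Te_0,e_k\rangle$.

*Step 1: upper bound for the coefficients.* Lemma 5.1 extends to complex $h$. Take a real $\chi\in C_c^\infty$ with $\|\chi\|_2=1$ and $\chi(0)\ne0$, and let $\chi_n:=\chi(\cdot/n)$. Since $\sup_{s\le t}|X_s|<\infty$ almost surely, $T(\chi_ne_0)-\chi_nTe_0\to0$ uniformly. In particular, $Te_0$ is continuous.

For a finite linear combination $v$ of the $e_k$, Lemma 5.1 gives

$$\Big|\int T(\chi_ne_0)\,\overline{(\chi_nv)'}\,dx\Big|\le L\|\chi_ne_0\|_{H^1}\|\chi_nv\|_2.$$

Dividing by $n$ and letting $n\to\infty$, we find $|\langle Te_0,v'\rangle|\le L(1+\xi^2)^{1/2}\langle v,v\rangle^{1/2}$. That is,

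$$\sum_k\xi_k^2|z_k|^2\le L^2(1+\xi^2).\tag{14}$$

Thus the Fourier series converges absolutely, and $\sum_kz_k=Te_0(0)=1$. Since $|\xi_k|\ge|k|\Lambda/2$, the Cauchy–Schwarz inequality yields

$$|z_0-1|\le4L(1+\xi^2)^{1/2}/\Lambda.\tag{15}$$

Let $\varepsilon:=\delta^{-1}\int_0^\delta\mathbb P(D_\Gamma(x)>t)\,dx$, which does not depend on $\xi$. For $\xi=0$ we have $z_0\le1-(1-e^{-rt})\varepsilon$. So (15) implies

$$\varepsilon\le\frac{4L}{(1-e^{-rt})\Lambda}.\tag{16}$$

*Step 2: lower bound for the coefficients.* Let $Gf(x):=\mathbb E\int_0^{\tau(x)}e^{-rs}f(x+X_s)\,ds$. Denote by $\check G$ and $\check T$ the analogues of $G$ and $T$ for the process $-X$.

By Hunt's switching identity [5, Theorem II.5], the semigroups of $X$ and $-X$, killed on entering a closed set, are adjoint with respect to Lebesgue measure. Hence so are $G$ and $\check G$. Both commute with the shift by $\delta$, which multiplies all $e_k$ by the same unimodular number. Splitting $\mathbb R$ into cells of length $\delta$, we obtain $\langle Ge_0,e_k\rangle=\langle e_0,\check Ge_k\rangle$.

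By (4), $Te_0=e_0-\kappa_0Ge_0$ and $\check Te_k=e_k-\overline{\kappa_k}\,\check Ge_k$. Consequently,

$$\kappa_kz_k=\kappa_0\langle e_0,\check Te_k\rangle,\qquad k\in\mathbb Z.$$

Now $e_k=e_0$ on $\Gamma$. So $|\check Te_k(x)-\check Te_0(x)|$ is at most twice the probability that $x-X$ avoids $\Gamma$ up to time $t$. By reflection, this probability has mean $\varepsilon$ over a cell. Therefore

$$|\kappa_kz_k-\kappa_0z_0|\le2\varepsilon|\kappa_0|.$$

By (15) and (16), there is an integer $K\ge2$ such that $|z_0|\ge3/4$ and $\varepsilon\le1/8$ whenever $\xi\ge1$ and $\Lambda\ge K\xi$. In this range, $|z_k|\ge|\kappa_0|/(2|\kappa_k|)$. With $b(\xi):=\xi^2/|\kappa(\xi)|^2$, estimate (14) gives

$$\sum_{k\in\mathbb Z}b(\xi+k\Lambda)\le8L^2\,b(\xi),\qquad\xi\ge1,\ \Lambda\ge K\xi.\tag{17}$$

*Step 3: from (17) to the scaling condition.* Let $\eta\ge\xi\ge1$. By (5), and by the term $k=1$ of (17) with $\Lambda=(K+1)\eta-\xi$,

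$$b(\eta)\le(K+1)^2\,b((K+1)\eta)\le C_1b(\xi),\qquad C_1:=8L^2(K+1)^2.\tag{18}$$

Combining (18) and (17) with $\Lambda=K\xi$ yields, for a constant $C_2$,

$$B(\xi):=\int_\xi^\infty b(\eta)\,d\eta\le C_1K\xi\sum_{k\ge0}b(\xi+kK\xi)\le C_2\,\xi\,b(\xi)=-C_2\,\xi B'(\xi).$$

Hence $B(\lambda\xi)\le\lambda^{-\theta}B(\xi)$ for $\lambda\ge1$, where $\theta:=1/C_2>0$. For $\lambda\ge2$ it follows from (18) that

$$\tfrac12\lambda\xi\,b(\lambda\xi)\le C_1B(\lambda\xi/2)\le C_1C_2(\lambda/2)^{-\theta}\,\xi\,b(\xi).$$

Together with (18) for $\lambda\le2$, this shows $b(\lambda\xi)\le C_3\lambda^{-1-\theta}b(\xi)$ for all $\lambda,\xi\ge1$. This is (2) with $\alpha=(3+\theta)/2$. □

## 6 Examples and Consequences for ProxNets

### 6.1 Jump-Diffusion and Pure Jump Models

**Example 6.1** (Brownian component). If $\sigma>0$, then $\kappa(\xi)/\xi^2\to\sigma^2/2$ as $|\xi|\to\infty$, and (2) holds with $\alpha=2$. Theorem 4.3 applies for every drift and every Lévy measure. This includes both models in [20, Section 7].

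**Example 6.2** (Pure jump models). In the CGMY model [7], $\sigma=0$ and $\nu$ has the density $C|y|^{-1-Y}$, exponentially tempered on each half-line. Let $0<Y<2$ and $|\xi|\ge1$. Then $\operatorname{Re}\kappa(\xi)\asymp|\xi|^Y$. Moreover, $|\kappa(\xi)|\asymp|\xi|^Y$ if $Y>1$, and $|\kappa(\xi)|\lesssim|\xi|\log(2+|\xi|)$ if $Y\le1$. Hence $O_t$ is Lipschitz on $H^1$ if and only if $Y>3/2$. It is not Lipschitz in the normal inverse Gaussian and variance gamma models, where $|\kappa(\xi)|\lesssim1+|\xi|$.

For CGMY models with $0<Y\le3/2$, and for the normal inverse Gaussian model, the next result excludes every modulus of continuity on the unit ball.

**Proposition 6.3.** *Let $t>0$. Suppose that $\int\xi^2|\kappa(\xi)|^{-2}\,d\xi=\infty$ and that $\operatorname{Re}\kappa(\xi)/\log|\xi|\to\infty$ as $|\xi|\to\infty$. Then there are payoffs $f_n,\widetilde f_n$ in the unit ball of $H^1$ such that*

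$$\|f_n-\widetilde f_n\|_{H^1}\to0\qquad\text{and}\qquad\|O_t(f_n)-O_t(\widetilde f_n)\|_{H^1}\to1.$$

*Proof.* Let $\rho\in C_c^\infty$ be a probability density supported in $[-1,1]$, and set $g_n:=U_r(n\rho(n\,\cdot))\in H^1$. The process $e^{-rs}g_n(x+X_s)$ is a supermartingale, so $O_t(g_n)=g_n$.

Since $\widehat{g_n}(\xi)=\widehat\rho(\xi/n)/\kappa(\xi)$, Fatou's lemma gives $M_n:=\|g_n\|_{H^1}\to\infty$. Splitting the inverse Fourier integral at $|\xi|=R$ shows $\|g_n\|_\infty\le R/r+R^{-1/2}M_n$ for every $R>0$. Hence $\|g_n\|_\infty=o(M_n)$.

Choose $0\le\varphi\in C_c^\infty$ such that $\chi:=U_{r/2}\varphi\in H^1$ satisfies $\chi\ge1$ on $[-1,1]$. With $D:=D_{[-1,1]}(x)$,

$$g_n(x)=\mathbb E\big[e^{-rD}g_n(x+X_D);\,D<\infty\big]\le\|g_n\|_\infty\,\mathbb E\big[e^{-rD/2}\chi(x+X_D);\,D<\infty\big]\le\|g_n\|_\infty\,\chi(x).$$

Let $a:=e^{-rt/4}$, $\chi_n:=\|g_n\|_\infty\chi/(1-a)$ and $\widetilde g_n:=g_n-\chi_n$. Then $\|\chi_n\|_{H^1}=o(M_n)$ and $-\chi_n\le\widetilde g_n\le-a\chi_n$. As $e^{-rt/4}P_{t/2}\chi\le\chi$, we get

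$$e^{-rt/2}P_{t/2}\,\widetilde g_n\ge-a\chi_n\ge\widetilde g_n.$$

For the payoff $\widetilde g_n$, nothing is therefore lost by replacing a stopping time $\tau$ with $\tau+t/2$ on $\{\tau<t/2\}$. By the Markov property,

$$O_t(\widetilde g_n)=e^{-rt/2}P_{t/2}\,O_{t/2}(\widetilde g_n),\qquad-\chi_n\le O_{t/2}(\widetilde g_n)\le0.$$

The growth of $\operatorname{Re}\kappa$ makes $P_{t/2}$ bounded from $L^2$ to $H^1$. Thus $\|O_t(\widetilde g_n)\|_{H^1}=o(M_n)$, whereas $\|O_t(g_n)\|_{H^1}=M_n$. Since $O_t$ is positively homogeneous, the claim follows on dividing both payoffs by $M_n+\|\chi_n\|_{H^1}$. □

### 6.2 Stable Emulation by ProxNets

A ProxNet in the sense of [20, Definition 2.2] is a finite composition of bounded affine maps and proximity operators between Hilbert spaces, possibly with a linear skip connection. Its layers may be infinite-dimensional. By a ReLU ProxNet we mean one with finite-dimensional hidden layers and ReLU activations.

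**Corollary 6.4.** *Let $t>0$.*

1. *There are ProxNets $\Psi_n:H^1\to H^1$ with uniformly bounded Lipschitz constants that converge pointwise to $O_t$ if and only if Assumption 2.1 holds. In that case ReLU ProxNets suffice, and the convergence is uniform on compact sets.*
2. *Under the hypotheses of Proposition 6.3, every ProxNet $\Psi:H^1\to H^1$ satisfies*
$$\sup_{\|g\|_{H^1}\le1}\|O_t(g)-\Psi(g)\|_{H^1}\ge\frac12.$$

*Proof.* A pointwise limit of maps with uniformly bounded Lipschitz constants is Lipschitz. So necessity in the first part follows from Theorem 5.2.

For sufficiency, let $\Pi_n$ be the orthogonal projection onto the span of the first $n$ elements of an orthonormal basis of $H^1$, and identify this span with $\mathbb R^n$. By Theorem 4.3, $\Pi_nO_t$ is $L$-Lipschitz on $\mathbb R^n$. Mollify this map, interpolate it on a sufficiently fine uniform triangulation of $[-n,n]^n$, and precompose with the projection onto this cube. The result is a continuous piecewise affine map with Lipschitz constant at most $L+1$ and error at most $1/n$ on the cube. Every such map is a ReLU network [2, Theorem 2.1]. Precomposing with $\Pi_n$ gives $\Psi_n$. These networks converge pointwise, and by the common Lipschitz bound uniformly on compact sets.

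For the second part, take the payoffs from Proposition 6.3. Since $\Psi$ is Lipschitz, $\Psi(f_n)-\Psi(\widetilde f_n)\to0$, and the triangle inequality gives the claim. □

## 7 Conclusions

For one underlying and a positive interest rate, the payoff-to-solution operator of American options is Lipschitz continuous on $H^1$ exactly when the Lévy symbol satisfies the scaling condition (2) with an exponent above $3/2$. The same condition decides whether the operator can be emulated by uniformly stable ProxNets. It holds for the jump-diffusion models of [20] and fails for several standard pure jump models.

Our results concern the continuous problem. Mesh-independent versions for finite element discretizations are not addressed here. Neither are options on several underlyings, where the coupling of Section 3.2 is unavailable because points are typically not hit.
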